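# PRIMAL ERROR BOUNDS FOR LAGRANGIAN RELAXATION OF LARGE RANDOM SEPARABLE PROBLEMS WITH A DUALITY GAP

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study separable problems with $N$ independent, identically distributed, uniformly bounded blocks, coupled by a fixed number of linear equations. The blocks may be nonconvex, nonsmooth or mixed-integer. Their linear costs and their shares of the right-hand side are Gaussian, and the mean share is interior to the attainable set. We prove that the probability of a zero duality gap tends to $\det H_0/\det H$. Here $H$ is the derivative of the mean response of a block to the multiplier, and $H_0$ is the part of $H$ not caused by jumps across nonconvexities.

If $H_0$ is nonsingular, the following holds for large $N$ with any prescribed probability less than one. The distance from every global minimizer of the Lagrangian to every global solution, summed over all blocks, is at most a constant times the constraint residual, with a constant independent of $N$. The gap is either zero or of exact order $1/N$, and $O(\log N)$ subgradient iterations bring the total primal error down to a constant. If a positive proportion of the blocks is smooth and has full-rank coupling, a penalty parameter of order $1/N$ removes the gap.

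**Key words.** Error bound, Lagrangian relaxation, augmented Lagrangian, duality gap, Shapley–Folkman lemma, sensitivity.

**AMS subject classifications.** 90C26, 90C31, 90C46, 60D05.

## 1 Introduction

This paper concerns the separable problem

$$\begin{array}{ll}\text{minimize} & \Phi(x)=\sum_{j=1}^N\big(f_j(x_j)-\langle v_j,x_j\rangle\big)\\[2pt] \text{subject to} & Ax=\sum_{j=1}^N A_jx_j=b,\quad x\in\mathcal X=X_1\times\dots\times X_N,\end{array}\tag{1.1}$$

where each $X_j\subset\mathbf R^n$ is nonempty and compact, $f_j$ is continuous on $X_j$, and $A_j$ is an $m\times n$ matrix. Set

$$L(x,\lambda)=\Phi(x)-\langle\lambda,Ax-b\rangle,\qquad \varphi(\lambda)=\min_{x\in\mathcal X}L(x,\lambda).$$

Lagrangian relaxation maximizes $\varphi$, typically by a subgradient or bundle method. Each evaluation of $\varphi$ splits into $N$ small problems and returns a primal point $x^k$. The question is what the residual $\delta_k=\|Ax^k-b\|$ says about the distance from $x^k$ to a solution $\bar x$ of (1.1).

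For smooth problems, Izmailov and Solodov [14] bounded this distance by $O(\delta_k)$ or $O(\delta_k^{1/2})$, under first- or second-order sufficient conditions. They assume that $x^k\to\bar x$, and point out that this need not happen. Indeed, if the multipliers are bounded, this assumption forces the duality gap to be zero. Yet Lagrangian relaxation is widely used on large nonconvex problems, where a gap is expected. We determine how often the gap vanishes, and prove an error bound that holds whether it vanishes or not.

Most of what is known about (1.1) concerns optimal values. The Shapley–Folkman lemma [17] leads to bounds on the gap that do not grow with $N$ [2, 3]. Vanishing gaps have been obtained under smoothness hypotheses [8], and gaps of order $1/N$ when the coupling is a smooth cost rather than a constraint [4]. For random linear 0–1 problems the gap is $O(\log^2N/N)$ [9, 5].

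Estimates of distances are available in more special settings. They are known for convex problems [16], and for the distance to a solution of the *convexified* problem [18]. Proximity to a true solution is known for linear problems with integer matrices [7, 10], and for random knapsack problems, where the estimate is logarithmic in $N$ [13]. These arguments depend on convexity, integrality or the 0–1 structure.

We work in the following model. The dimensions $m$ and $n$ are fixed. The *blocks* $\tau_j=(X_j,f_j,A_j)$ are independent copies of a random block $\tau=(X,f,A)$, the graph of $f$ being a random compact set. The data are uniformly bounded, and we scale them so that $X$ lies in the unit ball, $|f|\le1$ and $\|A\|\le1$. Furthermore,

$$v_j\sim\mathcal N(0,\sigma^2I),\qquad b=b_1+\dots+b_N,\qquad b_j\sim\mathcal N(\beta,\varsigma^2I),$$

where $\sigma,\varsigma>0$ are arbitrary and all these random objects are independent. We assume throughout that $\beta$ is interior to the set of attainable mean outputs:

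$$\mathbf E\max_{x\in X}\langle\theta,Ax\rangle>\langle\theta,\beta\rangle\qquad\forall\,\theta\in\mathbf R^m\setminus\{0\}.\tag{1.2}$$

A statement involving a constant $C$ holds *with high confidence* if for every $\eta>0$ there are $C$ and $N_0$ such that it holds with probability at least $1-\eta$ for each $N\ge N_0$. Unless stated otherwise, $C$ and $N_0$ depend only on $\eta$ and the model. They are not made explicit.

Section 2 associates with the model two matrices $0\preceq H_0\preceq H$, where $H$ is nonsingular. Theorem 4.1 shows that

$$\mathbf P(\text{the duality gap is zero})\to\frac{\det H_0}{\det H}.$$

Informally, $H_0$ is nonsingular when the blocks have some continuous flexibility in every direction of $\mathbf R^m$. In that case, Theorem 4.2 shows that with high confidence all global minimizers $x^k$ of the Lagrangian, at all multipliers, satisfy

$$\delta_k\le\|x^k-\bar x\|_1\le C\delta_k,\qquad\text{where }\ \|x\|_1=\sum_{j=1}^N\|x_j\|.$$

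No convergence, differentiability or sufficient optimality condition is assumed. To our knowledge, both results are new. Section 5 treats the augmented Lagrangian.

As in [12, 14], we regard an iterate as an exact solution of a perturbed problem. The main additional tool is a description of the problem as seen from its own optimal multiplier. There are $m$ special blocks with an explicit limiting law, and the other blocks can be treated as independent. This follows from a formula of Kac–Rice type, of which the density formula for regression quantiles [15] is a linear programming precursor. We use Minty's parametrization of monotone graphs (see [1]) to dispense with smoothness.

Norms without a subscript are Euclidean, and $B_R$ is the closed ball of radius $R$ about zero. The letter $\kappa$ denotes positive constants depending only on the model. Both $\kappa$ and $C$ may change from line to line.

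## 2 The Convexified Problem

For a block $(X,f,A)$ and a *price* $p\in\mathbf R^n$, let

$$\psi(p)=\max_{x\in X}\big(\langle p,x\rangle-f(x)\big),$$

and let $S(p)$ be the set of maximizers. Then $\partial\psi(p)=\operatorname{conv}S(p)$, and the conjugate $\hat f$ of $\psi$ is the convex envelope of $f$.

Let $P$ be the proximal mapping of $\hat f$, so that $x=P(z)$ if and only if $x\in\partial\psi(z-x)$. It is a nonexpansive gradient of a convex function, and $\|P\|\le1$. For almost every $z$, the derivative $M=P'(z)$ therefore has eigenvalues $\mu_i\in[0,1]$ and orthonormal eigenvectors $e_i$. Let $\rho$ be the density of $v_j$, and put

$$W(z)=\sum_{i=1}^n\mu_i\prod_{k\ne i}(1-\mu_k)\,e_ie_i^{\rm T},\qquad \rho_\lambda(z)=\rho\big(z-P(z)-A^{\rm T}\lambda\big),$$

$$Z=\{p+x\mid p\in\mathbf R^n,\ x\in S(p)\}.$$

Define

$$H(\lambda)=\mathbf E\int_{\mathbf R^n}AW(z)A^{\rm T}\rho_\lambda(z)\,dz,\qquad H_0(\lambda)=\mathbf E\int_{Z}AW(z)A^{\rm T}\rho_\lambda(z)\,dz.\tag{2.1}$$

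Since $P$ is bounded, $\int\rho_\lambda\,dz\le\kappa$, and both matrices are continuous in $\lambda$.

The pair $(z-P(z),P(z))$ runs through the graph of $\partial\psi$, including the segments that fill the jumps of $S$. The restriction to $Z$ discards the points that exist only in the convexified problem: $z\in Z$ if and only if $P(z)\in X$ and $f(P(z))=\hat f(P(z))$.

**Lemma 2.1** *The mean response $Y(\lambda)=\mathbf E\,A\nabla\psi(v+A^{\rm T}\lambda)$ has derivative $H(\lambda)$, which is positive definite. There is a unique $\lambda^*$ with $Y(\lambda^*)=\beta$.*

**Proof.** For $\varepsilon\in(0,1)$, the mapping $Q_\varepsilon=I-(1-\varepsilon)P$ is bi-Lipschitz. The composition $P\circ Q_\varepsilon^{-1}$ is the gradient of the conjugate $\psi_\varepsilon$ of $\hat f+\varepsilon\|\cdot\|^2/2$. A change of variables gives

$$\nabla^2(\psi_\varepsilon*\rho)(p)=\int M\operatorname{adj}\big(I-(1-\varepsilon)M\big)\,\rho(Q_\varepsilon(z)-p)\,dz.$$

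As $\varepsilon\to0$, $\psi_\varepsilon\to\psi$ uniformly. Hence

$$\nabla^2(\psi*\rho)(p)=\int W(z)\rho(z-P(z)-p)\,dz\preceq\kappa I.\tag{2.2}$$

The convex function $\mathbf E\psi(v+A^{\rm T}\lambda)-\langle\beta,\lambda\rangle$ thus has gradient $Y(\lambda)-\beta$ and Hessian $H(\lambda)$. It is coercive by (1.2). Since $\rho>0$, the kernel of $H(\lambda)$ does not depend on $\lambda$. A nonzero vector in this kernel would make the function affine on a line, contradicting coercivity. ∎

We write $H=H(\lambda^*)$ and $H_0=H_0(\lambda^*)$.

The *convexified problem* is (1.1) with $\hat f_j$ and $\operatorname{conv}X_j$ in place of $f_j$ and $X_j$. Let $V(\cdot)$ and $\hat V(\cdot)$ be the optimal values of the original and convexified problems, as functions of the right-hand side. Then $\sup\varphi=\hat V(b)$, and the duality gap is $\Delta=V(b)-\hat V(b)$. We set $\Delta=+\infty$ if (1.1) is infeasible.

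A pair $(x,\lambda)$ is a primal-dual solution of the convexified problem if and only if $Ax=b$ and $x_j\in\partial\psi_j(v_j+A_j^{\rm T}\lambda)$ for all $j$. In the variables $z_j=x_j+v_j+A_j^{\rm T}\lambda$, this reads $T(z,\lambda)=(v,b)$, where

$$T(z,\lambda)=\Big(\big(z_j-P_j(z_j)-A_j^{\rm T}\lambda\big)_{j=1}^N,\ \sum_{j=1}^NA_jP_j(z_j)\Big).$$

Almost everywhere,

$$|\det T'|=\sum_{J}\Big(\det(A_je_{ji})_{(j,i)\in J}\Big)^2\prod_{(j,i)\in J}\mu_{ji}\prod_{(j,i)\notin J}(1-\mu_{ji}),\tag{2.3}$$

where $J$ runs over the $m$-element sets of pairs $(j,i)$. Indeed, if all $\mu_{ji}<1$, taking a Schur complement gives

$$|\det T'|=\prod_j\det(I-M_j)\cdot\det\sum_jA_jM_j(I-M_j)^{-1}A_j^{\rm T},$$

and (2.3) is the Cauchy–Binet formula. The general case follows by continuity in the eigenvalues.

Group the terms of (2.3) according to the set $\mathcal I$ of blocks that occur in $J$. This gives

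$$|\det T'|=\sum_{1\le|\mathcal I|\le m}w\big((\tau_j,z_j)_{j\in\mathcal I}\big)\prod_{j\notin\mathcal I}\det(I-M_j),\qquad 0\le w\le\kappa.\tag{2.4}$$

Define measures on pairs $(\tau,z)$, and on $k$-tuples of such pairs, by

$$\nu_\lambda=\det(I-M)\rho_\lambda(z)\,dz\,\mathbf P(d\tau),\qquad \pi^k_\lambda=w\prod_{j=1}^k\rho_\lambda(z_j)\,dz_j\,\mathbf P(d\tau_j).$$

The measures $\pi_\lambda^k$ have mass at most $\kappa$. By dominated convergence, they are continuous in $\lambda$ in total variation.

**Lemma 2.2** *The following assertions hold.*

*(i) For fixed blocks and almost every $(v,b)$, the set $T^{-1}(v,b)$ has at most one element.*

*(ii) For every measurable $G(\tau,z,\lambda)\ge0$,*

$$\mathbf E\int_{\mathbf R^m}\sum_{(z,\lambda)\in T^{-1}(v,b')}G\ db'=\sum_{1\le|\mathcal I|\le m}\int d\lambda\int G\ d\big(\pi_\lambda^{|\mathcal I|}\otimes\nu_\lambda^{\otimes(N-|\mathcal I|)}\big),\tag{2.5}$$

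*where the first factor applies to the blocks in $\mathcal I$.*

*(iii) The measure $\nu_\lambda$ is the law of $(\tau,p+\nabla\psi(p))$ for $p=v+A^{\rm T}\lambda$. In particular, it is carried by $\{z\in Z\}$.*

*(iv) For $s\in[0,1]$,*

$$\int s^{\#\{j\mid z_j\notin Z_j\}}\,d\pi_\lambda^m=m!\,\det\big(H_0(\lambda)+s(H(\lambda)-H_0(\lambda))\big).$$

**Proof.** The area formula [11] states that $\int G|\det T'|=\int\sum_{T^{-1}(y)}G\,dy$ for a Lipschitz mapping between spaces of equal dimension. In particular, almost all fibers of $T$ are countable. They are also convex, being affine images of primal-dual solution sets. This proves (i).

The area formula and (2.4) give (ii). Applying the same formula to $I-P$, whose fibers are $p+\partial\psi(p)$, gives (iii).

When $|\mathcal I|=m$, each block of $\mathcal I$ supplies exactly one column in (2.3), with the weight that the corresponding eigenvector has in $W$. For a measure on $\mathbf R^m$ with second-moment matrix $Q$, the integral of the squared determinant over its $m$-fold product is $m!\det Q$. This gives (iv). ∎

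## 3 Sensitivity Estimates

We need two deterministic facts. The first is a version of the classical sliding paraboloid argument; see [6].

**Lemma 3.1** *Let $\Psi$ be convex on $B_{3R}\subset\mathbf R^d$, with $0\le\Psi-\ell\le KR^2$ there for some affine function $\ell$ and some $K>0$. For $t\ge1$, let $\Gamma$ be the set of $y\in B_R$ at which $\Psi$ is differentiable and*

$$\Psi(y')\le\Psi(y)+\langle\nabla\Psi(y),y'-y\rangle+tK\|y'-y\|^2\qquad\forall\,y'\in B_{2R}.\tag{3.1}$$

*Then $\operatorname{vol}\Gamma\ge(1-1/t)^d\operatorname{vol}B_R$. Moreover,*

$$\|\xi-\nabla\Psi(y)\|\le4tK\|y'-y\|\quad\text{if } y\in\Gamma,\ \|y'-y\|\le R/2,\ \xi\in\partial\Psi(y').\tag{3.2}$$

**Proof.** We may take $\ell=0$. Then subgradients on $B_{2R}$ have norm at most $KR$. Given $z\in B_{(1-1/t)R}$, let $y$ maximize $\Psi-tK\|\cdot-z\|^2$ over $B_{2R}$. Comparison with $z$ gives $\|y-z\|\le R/t$. Hence $y\in\Gamma$ and $z=y-\nabla\Psi(y)/(2tK)$.

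Let $y_1,y_2\in\Gamma$ have gradients $\xi_1,\xi_2$. At the point $y_1-(\xi_1-\xi_2)/(2tK)\in B_{2R}$, bound $\Psi$ above by (3.1) at $y_1$, and below by its tangent at $y_2$. Adding the resulting inequality to its symmetric counterpart yields

$$\langle\xi_1-\xi_2,y_1-y_2\rangle\ge\|\xi_1-\xi_2\|^2/(2tK).$$

Thus $y\mapsto y-\nabla\Psi(y)/(2tK)$ is nonexpansive on $\Gamma$ and does not increase volume. This proves the first assertion.

For (3.2), move from $y'$ a distance $\|y'-y\|$ in the direction of $\xi-\nabla\Psi(y)$, and compare (3.1) with the subgradient inequality. ∎

**Lemma 3.2** *For any $R,\varepsilon>0$ there is $q$ such that the sum of any $q$ compact subsets of $B_R\subset\mathbf R^m$, each of volume at least $\varepsilon$, contains a ball of radius $2m$.*

**Proof.** We follow the usual proof of the local limit theorem. Let $U_i$ be independent, uniform on the given sets, and then centered. Let $\chi_i$ be their characteristic functions. The one-dimensional projections of the $U_i$ have uniformly bounded densities and supports. Hence, for some $K=K(m,R,\varepsilon)$, the covariance matrices lie between $I/K$ and $KI$, and

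$$|\chi_i(t)|\le e^{-\min\{\|t\|^2,1\}/K},\qquad\int|\chi_i|^2\le K.$$

The last bound follows from Plancherel's identity.

Consider the characteristic function of $q^{-1/2}\sum U_i$ as $q\to\infty$. On bounded sets it differs by $o(1)$ from that of the Gaussian law with the same covariance. Its modulus is at most $e^{-\|t\|^2/K}$ for $\|t\|\le\sqrt q$, and has integral at most $Kq^{m/2}e^{-(q-2)/K}$ over the remaining region. All these estimates are uniform in the sets.

By Fourier inversion, the density is continuous and uniformly close to the Gaussian density. For large $q$ it is therefore positive on $B_1$, so the sum of the sets contains a ball of radius $\sqrt q$. ∎

For a block with a price $p$ and a reference point $x^\circ\in\partial\psi(p)$, define

$$\begin{aligned}r(x)&=f(x)-\langle p,x\rangle+\psi(p)\ge0,\\ D(y)&=\psi(p+y)-\psi(p)-\langle x^\circ,y\rangle\ge0,\\ \omega(h)&=\max\{\|x-x^\circ\|\mid x\in\partial\psi(p'),\ \|p'-p\|\le h\}\le2.\end{aligned}$$

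We call $r$ the *reduced cost*. For $h>0$ we have

$$r(x)\le\langle p'-p,x-x^\circ\rangle\qquad\forall\,x\in S(p'),\tag{3.3}$$

$$D(y)\le\|y\|\,\omega(\|y\|),\qquad h\,\omega(h)\le\max_{B_{2h}}D\le\sum_yD(y),\tag{3.4}$$

$$\|x-x^\circ\|\le r(x)/h+\omega(h)\qquad\forall\,x\in X.\tag{3.5}$$

The sum in (3.4) is over the $2n$ signed coordinate vectors of length $2\sqrt n\,h$, whose convex hull contains $B_{2h}$. The other inequalities in (3.3) and (3.4) follow from the subgradient inequality. For (3.5), use $\langle y,x-x^\circ\rangle\le r(x)+D(y)$ with $\|y\|=h$.

If the prices are $p_j=v_j+A_j^{\rm T}\lambda$, then

$$\Phi(x)=\varphi(\lambda)+\langle\lambda,Ax-b\rangle+\sum_jr_j(x_j)\qquad\forall\,x\in\mathcal X.\tag{3.6}$$

We first take $\lambda$ to be deterministic, so that the priced blocks are independent.

**Proposition 3.1** *Let $p_j=v_j+A_j^{\rm T}\lambda$ and $x_j^\circ=\nabla\psi_j(p_j)$. The following assertions hold with high confidence, with constants uniform over deterministic $\lambda$ in a fixed neighborhood of $\lambda^*$.*

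*(i) $\sum_j\omega_j(h)\le CNh$ for all $h\ge0$.*

*(ii) Every $u\in B_{N/C}$ is a convex combination of $2m$ vectors $A(x-x^\circ)$, where each $x\in\mathcal X$ satisfies*

$$\sum_jr_j(x_j)\le C(1+\|u\|^2)/N.\tag{3.7}$$

*(iii) If $H_0$ is nonsingular, every $u\in B_{N/C}$ equals $A(x-x^\circ)$ for some $x\in\mathcal X$ satisfying (3.7).*

**Proof.** By (2.2), $\mathbf ED_j(y)\le\kappa\|y\|^2$. Hence (3.4) gives

$$\mathbf E\,\omega_j(h)\le\kappa h,\qquad\mathbf E\,\omega_j(h)^2\le2\kappa h.\tag{3.8}$$

(i) For $h=2^k/N$, $k\ge0$, Chebyshev's inequality bounds the probability of $\sum\omega_j(h)>(\kappa+t)Nh$ by $2\kappa t^{-2}2^{-k}$. Summation over $k$ and monotonicity prove the assertion for $h\ge1/N$, with some constant $C_1$.

For smaller $h$, write $v_j=v_j'+\bar v$, where $\bar v$ is the average of the $v_j$. The vector $\bar v\sim\mathcal N(0,\sigma^2I/N)$ is independent of the convex function

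$$\Psi(y)=\sum_j\psi_j(v_j'+A_j^{\rm T}\lambda+y).$$

Take $R=s/\sqrt N$, with $s\ge1$ so large that $\bar v\in B_R$ with probability close to one. On this event and the previous one, (3.4) shows that $\Psi$ satisfies the hypothesis of Lemma 3.1 with $K=16C_1N$.

Conditionally on any $\Psi$ satisfying that hypothesis, the probability of $\bar v\in B_R\setminus\Gamma$ is at most $\kappa s^n/t$. Thus, with high confidence, $\sum D_j(y)\le CN\|y\|^2$ on $B_R$. Now (3.4) gives the assertion for $h\le1/N$.

(ii) Let $\theta$ run over the $2m$ signed unit coordinate vectors, and put $x_j^\theta=\nabla\psi_j(p_j+hA_j^{\rm T}\theta)\in X_j$. The vector $A(x^\theta-x^\circ)$ has mean $N(Y(\lambda+h\theta)-Y(\lambda))$. By (3.8), its variance is at most $\kappa Nh$.

Fix $\varepsilon>0$. By Lemma 2.1 and Chebyshev's inequality, there is $h_0>0$ such that, for $\lambda$ near $\lambda^*$,

$$\|A(x^\theta-x^\circ)-NhH\theta\|\le\varepsilon Nh$$

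for all $\theta$ and all dyadic $h\in[t/N,h_0]$, except with probability at most $\kappa/(\varepsilon^2t)$. If $\varepsilon$ is small, the convex hull of these $2m$ vectors contains $B_{Nh/\kappa}$. By (3.3), each $x^\theta$ has total reduced cost at most $\kappa Nh^2$. It remains to choose $h$ of order $(t+\|u\|)/N$.

(iii) Consider a group of $N'$ blocks. Let $E$ be the compact set of sums $\sum A_j(x_j-x_j^\circ)$ over this group, where $x_j\in S_j(p_j+A_j^{\rm T}\theta)$ for a common $\theta\in B_{1/N'}$. Then $E\subset B_\Omega$, where $\Omega=\sum\omega_j(1/N')$. Independence, (3.8) and $\omega_j\le2$ give $\mathbf Ee^\Omega\le\kappa$.

Apply (2.5) to the group, with $G$ the indicator that all $z_j\in Z_j$ and that the multiplier lies within $1/N'$ of $\lambda$. Keeping only the terms with $|\mathcal I|=m$ and using Lemma 2.2, we obtain, for large $N'$,

$$\mathbf E\operatorname{vol}E\ge\binom{N'}m m!\int_{B_{1/N'}}\det H_0(\lambda+\theta)\,d\theta\ge1/\kappa.$$

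The exponential moment makes the contribution of $\{\Omega>R\}$ to this expectation small when $R$ is large. Hence there are $R,\varepsilon>0$, depending only on the model, such that

$$\mathbf P(E\subset B_R,\ \operatorname{vol}E\ge\varepsilon)\ge\varepsilon.$$

Call the group successful if this event occurs. By (3.3), every point of $E$ is then attained at reduced cost at most $R/N'$.

Take $q$ from Lemma 3.2. Divide half of the blocks into $q'$ groups of equal size, ignoring any remainder. If the constant $q'$ is large, at least $q$ groups are successful with probability close to one. Together these $q$ groups attain every point of a ball $u_0+B_{2m}$, with $\|u_0\|\le qR$, at reduced cost at most $C/N$. The unused blocks stay at $x_j^\circ$.

Apply (ii) to the other half of the blocks and the vector $u-u_0$. The Shapley–Folkman lemma [17] states that a point in the convex hull of a sum of subsets of $\mathbf R^m$ is a sum of points of their convex hulls, all but at most $m$ of which belong to the sets themselves. We can therefore choose, in each block, one of the $2m$ points supplied by (ii), so that the total displacement is within $2m$ of $u-u_0$. Reduced costs are nonnegative, so this choice costs no more than the $2m$ points together. The successful groups supply the remaining displacement exactly. ∎

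The optimal multiplier depends on all the blocks. The next result accounts for this dependence.

**Proposition 3.2** *With probability tending to one, the convexified problem has a unique primal-dual solution $(\hat x,\hat\lambda)$. Put $\hat p_j=v_j+A_j^{\rm T}\hat\lambda$ and $\hat z_j=\hat p_j+\hat x_j$. On an event of probability tending to one, a set $\mathcal I$ of $m$ blocks can be selected, using auxiliary randomization, so that the following assertions hold.*

*(i) The law of $a=(\tau_j,\hat z_j)_{j\in\mathcal I}$ converges in total variation to $\pi=\pi^m_{\lambda^*}/(m!\det H)$, and $\hat z_j\in Z_j$ for all $j\notin\mathcal I$.*

*(ii) With high confidence, the blocks outside $\mathcal I$, with prices $\hat p_j$ and reference points $\hat x_j$, satisfy the assertions of Proposition 3.1.*

*(iii) With high confidence, $\|\hat\lambda-\lambda^*\|\le C/\sqrt N$, and*

$$\|\lambda-\hat\lambda\|\le C\|u\|/N\qquad\forall\,u\in B_1,\ \forall\,\lambda\in\partial\hat V(b+u).$$

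**Proof.** Apply Proposition 3.1(ii) at $\lambda^*$. By (3.6), with high confidence,

$$0\le\hat V(Ax^\circ+u)-\Phi(x^\circ)-\langle\lambda^*,u\rangle\le C(1+\|u\|^2)/N\qquad\forall\,u\in B_{N/C}.$$

The vector $b-Ax^\circ$ has mean zero and variance at most $\kappa N$. It thus lies in $B_R$, $R=s\sqrt N$, with probability close to one when $s$ is large.

Apply Lemma 3.1 to the displayed function of $u$, with $K=10C/N$. This function is independent of $b$, whose density is at most $\kappa N^{-m/2}$. So $b-Ax^\circ\in B_R\setminus\Gamma$ with probability at most $\kappa s^m/t$. The subgradient bound $KR$ and (3.2) now give the existence of $\hat\lambda$ and assertion (iii). Uniqueness follows from Lemma 2.2(i).

Select $\mathcal I$ with probability proportional to its term in (2.4) at $(\hat z,\hat\lambda)$. Let $g$ be the density of $\mathcal N(0,\varsigma^2I)$, and put $\xi=\sqrt N(\hat\lambda-\lambda^*)$. By (2.5), on the event $|\mathcal I|=k$, the joint law of $\xi$, the selected blocks and the remaining blocks is

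$$\binom NkN^{-m}\,g\Big(\frac{\sum_jA_jP_j(z_j)-N\beta}{\sqrt N}\Big)\,d\xi\ d\pi_\lambda^k\ d\nu_\lambda^{\otimes(N-k)},\qquad\lambda=\lambda^*+\frac{\xi}{\sqrt N}.\tag{3.9}$$

Restrict attention to $\|\xi\|\le s$. By (iii), this loses arbitrarily little probability when $s$ is large. The terms with $k<m$ then have total mass $O(1/N)$.

Let $k=m$. Since $g$ is bounded and Lipschitz, deleting the selected blocks from its argument changes (3.9) by $o(1)$ in total variation. So does replacing $\pi_\lambda^m$ by $\pi_{\lambda^*}^m$. After these changes, the marginal of $a$ is a scalar multiple of $\pi$. Letting first $N$ and then $s$ tend to infinity proves the convergence in (i). The rest of (i) follows from Lemma 2.2(iii).

Finally, suppose that an event concerning the remaining blocks has $\nu_\lambda^{\otimes(N-m)}$-probability at most $\eta'$ for all $\lambda$ near $\lambda^*$. By (3.9), it occurs together with $\|\xi\|\le s$ with probability at most $\kappa s^m\eta'$. Choosing $\eta'$ after $s$ proves (ii). ∎

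**Theorem 3.1** *Suppose that $H_0$ is nonsingular. With high confidence,*

$$0\le V(b+u)-\hat V(b)-\langle\hat\lambda,u\rangle\le C(1+\|u\|^2)/N\qquad\forall\,u\in B_{N/C},\tag{3.10}$$

*and for every $u\in\mathbf R^m$, every solution $x$ of (1.1) with right-hand side $b+u$ satisfies*

$$\|x-\hat x\|_1\le C(1+\|u\|).\tag{3.11}$$

**Proof.** Use the prices $\hat p_j$. For $j\in\mathcal I$, choose any $x_j\in S_j(\hat p_j)$. These points have zero reduced cost and displace $A\hat x$ by at most $2m$. By Propositions 3.2(ii) and 3.1(iii), the other blocks can make the total displacement equal to $u$ at reduced cost at most $C(1+\|u\|^2)/N$. Together with (3.6), this gives (3.10).

By (3.6) again, every solution for the right-hand side $b+u$ satisfies (3.7). Sum (3.5) over $j\notin\mathcal I$ with $h=(1+\|u\|)/N$, and use Proposition 3.1(i). The blocks in $\mathcal I$ add at most $2m$, so (3.11) follows for $u\in B_{N/C}$. For larger $u$ it follows from $\|x-\hat x\|_1\le2N$. ∎

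## 4 Lagrangian Relaxation

Call block $j$ *fractional* if $\hat z_j\notin Z_j$, that is, if $\hat x_j\notin X_j$ or $f_j(\hat x_j)>\hat f_j(\hat x_j)$. The Shapley–Folkman lemma bounds the number of such blocks. Our first theorem gives its limiting distribution, with no assumption on $H_0$.

**Theorem 4.1** *The number of fractional blocks converges in distribution to the law with generating function*

$$s\mapsto\det\big(H_0+s(H-H_0)\big)/\det H.$$

*In particular,*

$$\lim_{N\to\infty}\mathbf P(\Delta=0)=\frac{\det H_0}{\det H}.$$

**Proof.** The first assertion follows from Proposition 3.2(i) and Lemma 2.2(iv). The gap is zero if and only if some solution of the convexified problem belongs to $\mathcal X$ and has $f_j=\hat f_j$ in every block. When that solution is unique, this means that no block is fractional. It remains to set $s=0$. ∎

We now turn to the error bound. It holds for all multipliers simultaneously, and so applies to subgradient and bundle methods alike.

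**Theorem 4.2** *Suppose that $H_0$ is nonsingular. With high confidence, problem (1.1) is solvable and the following assertions hold.*

*(i) For every $\lambda\in\mathbf R^m$, every global minimizer $x$ of $L(\cdot,\lambda)$ on $\mathcal X$, and every solution $\bar x$ of (1.1),*

$$\|Ax-b\|\le\|x-\bar x\|_1\le C\|Ax-b\|.\tag{4.1}$$

*(ii) Either $\Delta=0$, or $1/(CN)\le\Delta\le C/N$.*

**Proof.** We first extract two constants from the selected blocks. For $z=(z_j)_{j\in\mathcal I}$, let

$$\Theta(z)=\Big(\big(z_j-P_j(z_j)\big)_{j\in\mathcal I},\ \sum_{j\in\mathcal I}A_jP_j(z_j)\Big).$$

We claim that for $\pi$-almost every $a$ there is a finite $K(a)$ such that

$$\|z-\hat z_{\mathcal I}\|\le K(a)\|\Theta(z)-\Theta(\hat z_{\mathcal I})\|\qquad\forall\,z.\tag{4.2}$$

Almost surely $w(a)>0$. So each selected block has an index $i_j$ such that $\mu_{ji}<1$ for $i\ne i_j$, and the vectors $A_je_{ji_j}$ are linearly independent. Suppose that $\Theta'(\hat z_{\mathcal I})\zeta=0$. The equations $(I-M_j)\zeta_j=0$ make each $\zeta_j$ a multiple of $e_{ji_j}$, and then $\sum A_j\zeta_j=0$ gives $\zeta=0$. Thus the derivative is injective, and (4.2) holds near $\hat z_{\mathcal I}$.

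The fiber of $\Theta$ through $\hat z_{\mathcal I}$ is convex, because the sets $\partial\psi_j(\hat p_j)$ are convex. It is therefore a single point. Also, (4.2) holds for large $z$, since the $P_j$ are bounded. Compactness gives (4.2) on the remaining region, which proves the claim.

Next, with reduced costs taken at the prices $\hat p_j$, define

$$\gamma(a)=\min_{x_j\in X_j,\ j\in\mathcal I}\Big(\sum_{j\in\mathcal I}r_j(x_j)+\Big\|\sum_{j\in\mathcal I}A_j(x_j-\hat x_j)\Big\|\Big).$$

If $\gamma(a)=0$, a minimizer has $x_j\in S_j(\hat p_j)$, and (4.2) gives $x_j=\hat x_j$. Hence $\gamma(a)>0$ whenever some selected block is fractional. The law $\pi$ does not depend on $N$, so Proposition 3.2(i) implies that, with high confidence,

$$K(a)\le C,\qquad\text{and either }\ \Delta=0\ \text{ or }\ \gamma(a)\ge1/C.\tag{4.3}$$

(i) Put $u=Ax-b$ and $\delta=\|u\|$. The left inequality in (4.1) follows from $\|A_j\|\le1$. The point $x$ solves (1.1) with right-hand side $b+u$, because $L-\Phi$ is constant on the feasible set of that problem. Applying (3.11) to $x$ and to $\bar x$, we obtain

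$$\|x-\bar x\|_1\le C(1+\delta).\tag{4.4}$$

This settles the case $\delta\ge1$.

Let $\delta\le1$. Since $\lambda\in\partial\hat V(b+u)$, Proposition 3.2(iii) gives $\|\lambda-\hat\lambda\|\le C\delta/N$. By Proposition 3.2(ii),

$$\sum_{j\notin\mathcal I}\|x_j-\hat x_j\|\le\sum_{j\notin\mathcal I}\omega_j(C\delta/N)\le C\delta.$$

It follows that $\|\sum_{j\in\mathcal I}A_j(x_j-\hat x_j)\|\le C\delta$ as well. Applying (4.2) to $z_j=x_j+v_j+A_j^{\rm T}\lambda$, $j\in\mathcal I$, we conclude that $\|x-\hat x\|_1\le C\delta$.

If $\Delta=0$, then $\bar x=\hat x$, and (4.1) is proved. Otherwise, the last estimates and (3.3) give $\gamma(a)\le C\delta$. Then $\delta\ge1/C$ by (4.3), and (4.1) follows from (4.4).

(ii) Solvability and the upper bound follow from (3.10) with $u=0$. Suppose that $0<\Delta\le1/N$. By (3.6), $\sum r_j(\bar x_j)=\Delta$. Summing (3.5) with $h=\sqrt{\Delta/N}$ gives

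$$\sum_{j\notin\mathcal I}\|\bar x_j-\hat x_j\|\le C\sqrt{N\Delta}.$$

Since $A\bar x=A\hat x$, we obtain $\gamma(a)\le\Delta+C\sqrt{N\Delta}$. The lower bound now follows from (4.3). ∎

The simplest dual method reaches a bounded residual quickly.

**Corollary 4.1** *Suppose that $H_0$ is nonsingular. Let $x^k$ minimize $L(\cdot,\lambda^k)$ on $\mathcal X$, and let*

$$\lambda^{k+1}=\lambda^k-\frac\alpha N(Ax^k-b).$$

*For every $\eta>0$ there is $\bar\alpha>0$ with the following property. For each fixed $\alpha\in(0,\bar\alpha]$ and $\lambda^0$, there is $C'$ such that, for large $N$ and with probability at least $1-\eta$,*

$$\|x^k-\bar x\|_1\le C'\qquad\forall\,k\ge C'\log N.$$

**Proof.** Fix $C\ge1$ large enough for the preceding estimates at confidence $1-\eta$. Put $d_k=\|\lambda^k-\hat\lambda\|$ and $s_k=\min\{d_k,1\}$.

Weak duality gives $\varphi(\lambda^k)\le V(b+u)-\langle\lambda^k,u\rangle$. Take $u$ of length $Ns_k/(2C)$ in the direction of $\lambda^k-\hat\lambda$. By concavity of $\varphi$ and (3.10),

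$$\langle Ax^k-b,\lambda^k-\hat\lambda\rangle\ge\varphi(\hat\lambda)-\varphi(\lambda^k)\ge\frac{Nd_ks_k}{4C}-\frac CN.$$

Proposition 3.2(ii) also gives $\delta_k\le\|x^k-\hat x\|_1\le C(1+Ns_k)$. For $\alpha\le1/(8C^3)$, these inequalities yield

$$d_{k+1}^2\le d_k^2-\frac{\alpha}{4C}d_ks_k+\frac{3\alpha C}{N^2}.$$

For large $N$ we have $d_0\le\|\lambda^0-\lambda^*\|+1$. Hence $d_k\le1$ after a bounded number of steps, and $d_k=O(1/N)$ after $O(\log N)$ further steps. From then on $\delta_k$ is bounded independently of $N$, and (4.1) applies. ∎

Thus $O(N\log N)$ block minimizations determine a global solution up to a bounded total error. In particular, if the blocks have integer variables, all but a bounded number of these receive their optimal values.

The first example below evaluates the limit in Theorem 4.1. The second shows that the hypothesis of Theorem 4.2 cannot be omitted.

**Example 4.1** Let $m=n=1$ and $A=1$, with $X$ and $f$ deterministic. The substitution $x=P(z)$ in (2.1) gives

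$$H=\int_{\operatorname{conv}X}\rho(\hat f'(x)-\lambda^*)\,dx,\qquad H_0=\int_{\{x\in X\mid f(x)=\hat f(x)\}}\rho(\hat f'(x)-\lambda^*)\,dx.$$

Take the double well $f(x)=(x^2-1/4)^2$ on $X=[-1,1]$, with $\beta=0$. Then $\lambda^*=0$, and the probability of a zero gap tends to $J/(1+J)$, where

$$J=2\int_{1/2}^1\exp\Big(-\frac{(4x^3-x)^2}{2\sigma^2}\Big)dx.$$

For a unit with a minimum output level, take $X=\{0\}\cup[\ell,1]$ and $f=0$, with $\ell,\beta\in(0,1)$. The limit is then $1-\ell$. In both cases the gap is nonzero with positive limiting probability, so the order $1/N$ in Theorem 4.2 is attained.

**Example 4.2** Let $m=n=1$, $A=1$, $X=[0,1]$, $f(x)=x(1-x)$ and $\beta=1/2$. Then $\hat f=0$ on $X$ and $H_0=0$. Since $f(x)\ge\operatorname{dist}(x,\mathbf Z)/2$, we have $\Delta\ge\operatorname{dist}(b,\mathbf Z)/2$. This does not tend to zero in probability.

## 5 Augmented Lagrangian

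For $c>0$, let

$$L_c(x,\lambda)=L(x,\lambda)+\frac c2\|Ax-b\|^2.$$

A global minimizer $x$ of $L_c(\cdot,\lambda)$ on $\mathcal X$ again solves (1.1) with right-hand side $Ax$. Hence, if $H_0$ is nonsingular, (4.4) holds with high confidence for all such minimizers, whatever $c$ and $\lambda$ are.

More can be said when some blocks are smooth. Call a block *$\varepsilon$-smooth at $x$* if $AA^{\rm T}\succeq\varepsilon^2I$, the ball $x+B_{2\varepsilon}$ lies in $X$, and $f$ is twice continuously differentiable on this ball with $\varepsilon I\preceq f''\preceq I/\varepsilon$.

**Theorem 5.1** *Suppose that, for some $\varepsilon>0$, the random block is $\varepsilon$-smooth at $\nabla\psi(v)$ with positive probability. Then $H_0$ is nonsingular, and with high confidence there is $\bar\lambda$ for which the following assertions hold.*

*(i) $\min_{x\in\mathcal X}L_c(x,\bar\lambda)=V(b)$ for all $c\ge C/N$.*

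*(ii) Fix $c>0$ and $\lambda^0$, on which $N_0$ may depend. If $x^k$ minimizes $L_c(\cdot,\lambda^k)$ globally on $\mathcal X$ and $\lambda^{k+1}=\lambda^k-c(Ax^k-b)$, then for all $k$,*

$$\|\lambda^{k+1}-\bar\lambda\|\le\frac{C}{cN}\|\lambda^k-\bar\lambda\|,\qquad\delta_k\le\frac4c\|\lambda^k-\bar\lambda\|.$$

**Proof.** Suppose that a block is $\varepsilon$-smooth at $x=\nabla\psi(p)$. For prices near $p$, the maximizer stays near $x$ and is unique. Hence $Z$ contains a neighborhood of $p+x$, on which $M=(I+f'')^{-1}$ and $W\succ0$. This proves that $H_0\succ0$.

Let $x^\circ$ be the minimizer of $L(\cdot,\lambda^*)$, and let $R=s\sqrt N$ as in Proposition 3.2. Shifts of a Gaussian law are equivalent. So, with probability tending to one, at least $N/\kappa$ blocks are $\varepsilon$-smooth at $x_j^\circ$.

Apply the proof of Theorem 3.1 at $\lambda^*$, with no selected blocks. It shows that, with high confidence, $V(Ax^\circ+u)$ is within $CR^2/N$ of an affine function on $B_{3R}$. It also shows that the corresponding solutions $x$ satisfy $\|x-x^\circ\|_1\le CR$. Therefore at least $N/(2\kappa)$ of the smooth blocks have $\|x_j-x_j^\circ\|\le\varepsilon$.

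Distribute a displacement $d\in B_{6R}$ equally among these blocks, using the pseudoinverses of the $A_j$. For large $N$ they remain in their balls, and the cost increases by at most a linear function of $d$ plus $\kappa\|d\|^2/N$. It follows that

$$\Psi(u)=\kappa\|u\|^2/N-V(Ax^\circ+u)$$

is convex on $B_{3R}$.

This function is independent of $b$. As in Proposition 3.2, Lemma 3.1 shows that with high confidence $b-Ax^\circ\in\Gamma$, with $tK\le C/N$. Setting $\bar\lambda=\nabla V(b)$, we obtain

$$|V(b+u)-V(b)-\langle\bar\lambda,u\rangle|\le C\|u\|^2/N\qquad\forall\,u\in B_R.\tag{5.1}$$

By (3.6) and Theorem 4.2(ii), $V(b+u)\ge V(b)+\langle\hat\lambda,u\rangle-C/N$ for all $u$. Comparing this with (5.1) on the unit sphere gives $\|\bar\lambda-\hat\lambda\|\le C/N$. Using (5.1) for $\|u\|\le1$, and the last two estimates for $\|u\|\ge1$, we find that

$$V(b+u)\ge V(b)+\langle\bar\lambda,u\rangle-C\|u\|^2/N\qquad\forall\,u\in\mathbf R^m.\tag{5.2}$$

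This proves (i).

For (ii), the vector $u^k=Ax^k-b$ minimizes $V(b+u)-\langle\lambda^k,u\rangle+c\|u\|^2/2$. Comparison with $u=0$ and (5.2) give $\delta_k\le4\|\lambda^k-\bar\lambda\|/c$ for large $N$. In particular, $\delta_k\le R/2$ as long as $\|\lambda^k-\bar\lambda\|\le\|\lambda^0-\bar\lambda\|$.

Minimality also gives a quadratic minorant of $V$ that touches it at $b+u^k$ with gradient $\lambda^{k+1}$. Since $\Psi$ is convex, $V$ is differentiable at this point, and $\nabla V(b+u^k)=\lambda^{k+1}$. Now (3.2) gives $\|\lambda^{k+1}-\bar\lambda\|\le C\delta_k/N$, and (ii) follows by induction. ∎

The order $1/N$ in Theorem 5.1(i) is sharp. Write each $\hat x_j$, $j\in\mathcal I$, as the mean of a random point of $S_j(\hat p_j)$, and keep the other blocks at $\hat x_j$. The resulting random point of $\mathcal X$ has mean cost $\hat V(b)$. Its residual has mean zero and norm at most $2m$. Hence

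$$\min_{x\in\mathcal X}L_c(x,\lambda)\le\hat V(b)+2m^2c\qquad\forall\,\lambda\in\mathbf R^m.$$

By Theorem 4.2(ii), with high confidence a nonzero gap can therefore be closed only if $c\ge1/(CN)$.
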